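\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Bootstrap for $U$-Statistics: The critical block length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sharipov, Tewes and Wendler proposed to bootstrap a $U$-statistic of dependent data by resampling the $U$-statistics of blocks. They proved consistency for kernels with $p>2$ moments and absolute regularity rate $k^{-\rho}$, $\rho>p/(p-2)$. We extend this to the range $p>4/3$, $\rho>\max\{1,p/(3p-4)\}$, which includes kernels with infinite variance, provided the linear part obeys the central limit theorem with convergent variances. In the new range the blocks must not be too short. We determine the critical block length exactly, including logarithmic factors, and show that the resulting condition is necessary as well as sufficient.
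\end{abstract}

\maketitle

\section{Introduction}
The limit law of an estimator computed from a time series usually involves an unknown long run variance, and resampling is the standard way around this problem. Efron's bootstrap \cite{efro} is adapted to dependent data by drawing blocks of observations, for instance nonoverlapping blocks (Carlstein \cite{carl}) or circular blocks (Politis and Romano \cite{poli}). For $U$-statistics, the bootstrap that recomputes the statistic from the resampled data was justified by Bickel and Freedman \cite{bick} under independence, and by Dehling and Wendler \cite{dehl} and Sharipov and Wendler \cite{shar} under mixing conditions. B\"ucher and Kojadinovic \cite{buch} treated a multiplier version. Sharipov, Tewes and Wendler \cite{stw} introduced a much cheaper method, in which the $U$-statistics of the blocks are resampled. In this paper we determine which block lengths can be used for their method.

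Let $(X_n)_{n\in\N}$ be a strictly stationary sequence with values in a Polish space $S$ and marginal distribution $F$. For a symmetric measurable kernel $h:S^2\to\R$ put
\[
U_n(h)=\frac{2}{n(n-1)}\sum_{1\le a<b\le n}h(X_a,X_b).
\]
The Hoeffding decomposition \cite{hoef} is built from
\begin{align*}
\theta&=\iint h(x,y)\,dF(x)\,dF(y),\\
h_1(x)&=\int h(x,y)\,dF(y)-\theta,\\
h_2(x,y)&=h(x,y)-h_1(x)-h_1(y)-\theta,
\end{align*}
and it splits the normalized statistic into a linear and a degenerate part:
\[
T_n:=\sqrt n\,(U_n(h)-\theta)=S_n+\sqrt n\,U_n(h_2),\qquad S_n:=\frac2{\sqrt n}\sum_{a=1}^nh_1(X_a).
\]

A \emph{block length} is a sequence of integers $l=l(n)\ge2$ with $l\to\infty$ and $l/n\to0$. Let $m=\lfloor n/l\rfloor$. The circular scheme uses the $N=n$ blocks $B(i)=\{i,\dots,i+l-1\}$, with indices read modulo $n$. The nonoverlapping scheme uses the $N=m$ blocks $B(i)=\{(i-1)l+1,\dots,il\}$. In both schemes let
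\[
U(i)=\frac2{l(l-1)}\sum_{a,b\in B(i),\,a<b}h(X_a,X_b),\qquad i=1,\dots,N.
\]
The bootstrap statistic $U_n^\star$ of \cite{stw} is the mean of $m$ values drawn with replacement from $U(1),\dots,U(N)$. We write $P^\star$, $E^\star$, $\Var^\star$ for probability, expectation and variance given the data, and
\[
T_n^\star=\sqrt{ml}\,\big(U_n^\star-E^\star U_n^\star\big).
\]

Theorem 2.1 of \cite{stw} states that $T_n^\star$ consistently estimates the distribution and the variance of $T_n$. It assumes that $h$ has uniformly bounded moments of order $p>2$, that the absolute regularity coefficients are $O(k^{-\rho})$ with $\rho>p/(p-2)$, and that $l=O(n^\epsilon)$ for some $\epsilon<1$. The closest later work is that of Tewes, Politis and Nordman \cite{tpn}, who recognized the method as a convolved form of subsampling \cite{pol3}. Extending a result of Radulovi\'c \cite{radu} for the mean, they showed for overlapping blocks that every block length works if the data are strongly mixing, $T_n$ is asymptotically normal and $(T_n^2)$ is uniformly integrable.

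However, asymptotic normality holds far beyond the range in which $(T_n^2)$ is uniformly integrable. For independent data, $h_1\in L^2$ and $h\in L^{4/3}$ suffice (see Gin\'e and Zinn \cite{gine}). For absolutely regular data, Giraudo \cite{gir2} recently proved a central limit theorem in which the degenerate part needs only uniformly integrable squares and $\sum k\beta(k)<\infty$. For such cases, Theorem 3 of \cite{tpn} reduces the consistency of the bootstrap variance to a condition on the empirical tails of the block statistics. To our knowledge it was not known for which block lengths, if any, that condition holds.

We show that there is a critical length $\lambda_n$, given explicitly by the tail index of the kernel and the mixing rate. The bootstrap is consistent for all processes and kernels with these parameters if and only if $l/\lambda_n\to\infty$. The length $\lambda_n$ is constant in the range of \cite{stw}, and it jumps to $n^{1/(\rho+1)}$ on the boundary $\rho=p/(p-2)$. Its exponent tends to $1$ at the boundary $\rho=p/(3p-4)$, where the central limit theorem itself breaks down. With shorter blocks the bootstrap can fail although $T_n$ is asymptotically normal and subsampling is consistent.

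The results are stated in Section 2 and illustrated in Section 3. Section 4 contains the proofs.

\section{Main results}
For random elements $\xi,\zeta$, let $\beta(\xi,\zeta)$ be the total variation distance (the supremum over measurable sets) between their joint law and the product of their laws. The absolute regularity coefficients are
\[
\beta(k)=\sup_{j\in\N}\beta\big((X_a)_{a\le j},(X_a)_{a\ge j+k}\big)\quad(k\ge1),\qquad\beta(0)=1.
\]
We call $(X,Y)$ a \emph{$\mathcal P$-pair} if its law is $F\otimes F$ or that of $(X_a,X_b)$ for some $a\ne b$. We use one condition on the tails of the kernel and one on the linear part.
\begin{itemize}
\item[(M)] There is $M<\infty$ such that $P(|h(X,Y)|>t)\le Mt^{-p}$ for all $t>0$ and all $\mathcal P$-pairs $(X,Y)$.
\item[(L)] There is $\sigma^2>0$ such that $S_n\Rightarrow N(0,\sigma^2)$ and $ES_n^2\to\sigma^2$.
\end{itemize}
By Markov's inequality, (M) is weaker than the moment assumption of \cite{stw} with $2+\delta=p$. Apart from $\sigma^2>0$, which expresses nondegeneracy, (L) holds if $h_1$ is bounded and $\sum\beta(k)<\infty$, or if $E|h_1(X_1)|^r<\infty$ and $\sum\beta(k)^{1-2/r}<\infty$ for some $r>2$ (Ibragimov \cite{ibra}). A sharp criterion is given in \cite{dmr}.

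We study the following two statements, both meant in probability as $n\to\infty$:
\begin{gather}
\sup_{x\in\R}\big|P^\star(T_n^\star\le x)-P(T_n\le x)\big|\to0,\label{D}\\
\Var^\star T_n^\star\to\sigma^2.\label{V}
\end{gather}
Let
\begin{equation}\label{range}
p>\frac43,\qquad\rho>\max\Big\{1,\frac p{3p-4}\Big\},
\end{equation}
and define
\[
\gamma=\rho\Big(1-\frac2p\Big),\qquad\kappa_1=\frac{3-\gamma}{2(\rho+1)},\qquad\kappa_2=\frac{1-\gamma}{\rho+\gamma},\qquad\kappa=\frac{2-p}{2(p-1)}.
\]
The critical length is
\[
\lambda_n=\begin{cases}1&\text{if }\gamma>1,\\ \max\big\{n^{\kappa_1},\ n^{\kappa_2}(\log n)^{1/\rho}\big\}&\text{if }\gamma\le1.\end{cases}
\]
Since $\rho+\gamma=2\rho(1-1/p)>0$, we have $2\rho+\gamma>1$, that is, $\kappa_1<1$. The inequality $\kappa_2<1$ is equivalent to $\rho(3p-4)>p$. Hence $\lambda_n=o(n)$.

\begin{theorem}\label{theo1}
Let $p$ and $\rho$ satisfy \eqref{range} and let $l$ be a block length. Suppose that
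\begin{itemize}
\item conditions {\rm(M)} and {\rm(L)} hold,
\item $\beta(k)=O(k^{-\rho})$,
\item $l/\lambda_n\to\infty$.
\end{itemize}
Then $T_n\Rightarrow N(0,\sigma^2)$, and \eqref{D} and \eqref{V} hold for both schemes. If $\gamma>1$, then also $\Var T_n\to\sigma^2$.
\end{theorem}

The case $\gamma>1$ is the parameter range of \cite[Theorem 2.1]{stw}. There the convergence in (L) is automatic, and the extension to all block lengths is essentially contained in \cite{tpn}. The new case is $\gamma\le1$. In this case $\Var T_n$ may be infinite, which is why the target in \eqref{V} is $\sigma^2$.

The next theorem shows that the condition on $l$ cannot be weakened. One example serves for all block lengths, and no regularity of the sequence $l(n)$ is assumed.

\begin{theorem}\label{theo2}
Let $p$ and $\rho$ satisfy \eqref{range} and $\gamma\le1$. There are a stationary sequence with $\beta(k)=O(k^{-\rho})$ and two kernels $h$ and $\tilde h$, each satisfying {\rm(M)} and {\rm(L)} and having a bounded first projection, such that the following holds for both schemes and every block length $l$.
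\begin{itemize}
\item For the kernel $h$, each of \eqref{D} and \eqref{V} holds if and only if $l/\lambda_n\to\infty$.
\item The moments $E|\tilde h(X,Y)|^p$ are bounded over all $\mathcal P$-pairs. For $\tilde h$, both \eqref{D} and \eqref{V} fail if $\liminf l/n^{\kappa_1}<\infty$.
\end{itemize}
\end{theorem}

The second statement with $\gamma=1$ shows that Theorem 2.1 of \cite{stw} becomes false when its condition $\rho>(2+\delta)/\delta$ is replaced by equality. For $\gamma<1$, the first statement with a slightly larger $p$ shows that the exponent $\max\{\kappa_1,\kappa_2\}$ remains optimal when (M) is strengthened to bounded $p$th moments.

For kernels with infinite variance there is a critical length even under very weak dependence.

\begin{theorem}\label{theo3}
Let $4/3<p<2$, let $l$ be a block length, and fix either scheme.
\begin{itemize}
\item Statement \eqref{D} holds for all iid sequences and all kernels satisfying {\rm(M)} and {\rm(L)} if and only if $l/n^\kappa\to\infty$.
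\item Statement \eqref{D} holds for all stationary sequences with exponentially decaying $\beta(k)$ and all kernels satisfying {\rm(M)} and {\rm(L)} if and only if $l/(n^\kappa\log^2n)\to\infty$.
\end{itemize}
The same is true for \eqref{V}. In both classes $T_n\Rightarrow N(0,\sigma^2)$.
\end{theorem}

The restrictions $p>4/3$ and $\rho>p/(3p-4)$ cannot be removed, because $T_n$ need not be asymptotically normal without them; see Remark \ref{rem}.

\section{Examples}
Table \ref{tab} lists some values of $\lambda_n$. Only the entries equal to $1$ are covered by \cite{stw}.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c||c|c|c}
&$\rho=2$&$\rho=3$&$\rho=4$\\ \hline\hline
$p=5/3$&$n^{7/8}(\log n)^{1/2}$&$n^{2/3}(\log n)^{1/3}$&$n^{9/16}(\log n)^{1/4}$\\
$p=2$&$n^{1/2}(\log n)^{1/2}$&$n^{3/8}$&$n^{3/10}$\\
$p=3$&$n^{7/18}$&$n^{1/4}$&$1$\\
$p=4$&$n^{1/3}$&$1$&$1$
\end{tabular}
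\medskip
\caption{Critical length $\lambda_n$ for tail index $p$ and mixing rate $k^{-\rho}$}\label{tab}
\end{table}

For a concrete statistic, consider the Riesz energy kernel
\[
h(x,y)=|x-y|^{-s}\quad(x\ne y),\qquad h(x,x)=0,\qquad\tfrac12<s<\tfrac34,
\]
and a centered stationary Gaussian autoregressive process of order one. Its coefficients $\beta(k)$ decay exponentially. For $\mathcal P$-pairs the densities of $X-Y$ are uniformly bounded, so (M) holds with $p=1/s$. The function $h_1$ is bounded, even and not constant. Its Hermite expansion has only even terms, so all autocovariances of $(h_1(X_a))$ are nonnegative, and (L) holds. The statistic $U_n(h)$ has infinite variance for every $n$. Nevertheless, by Theorem \ref{theo3} the bootstrap is consistent whenever
\[
\frac{l}{n^{\kappa}\log^2n}\to\infty,\qquad\kappa=\frac{2s-1}{2-2s}.
\]

The same kernel shows that failure is not confined to artificial examples. Let the $X_a$ be independent standard normal and let $1/2<s<2/3$, so that $\kappa<1/2$. The events $\{|X_a-X_b|\le1/(nl)\}$, $1\le a<b\le l$, have probability of order $1/(nl)$, and any two of them occur together with probability $O((nl)^{-2})$. By Bonferroni's inequality their union has probability at least $cl/n$ for some $c>0$ and all large $n$. On this union $\sum_{a<b\le l}h(X_a,X_b)\ge(nl)^s$ almost surely.

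If $l=O(n^\kappa)$ along a subsequence, then $(nl)^s\ge c'\sqrt n\,l$ and $l^2\theta=o(\sqrt n\,l)$ along it. Hence $P(T_l\ge c'\sqrt{n/l})\ge cl/n$ for large $n$ in the subsequence, and Lemma \ref{lem5} below shows that \eqref{D} fails. Thus, for this statistic, the bootstrap is consistent if and only if $l/n^\kappa\to\infty$.

\section{Proofs of the theorems}
We write $c$ and $C$ for positive constants that do not depend on $n$ and may change from line to line. The notation $x\asymp y$ means $cy\le x\le Cy$, and $I(\cdot)$ is the indicator function.

Each index lies in at most $\nu$ blocks, where $\nu=l$ in the circular scheme and $\nu=1$ in the nonoverlapping scheme. In both cases
\begin{equation}\label{nu}
\nu/N\le2l/n.
\end{equation}
Let $Z_i=\sqrt l\,(U(i)-\theta)$, and let $\hat G_n$ be the empirical distribution of $Z_1,\dots,Z_N$. Then
\begin{equation}\label{conv}
T_n^\star=\frac1{\sqrt m}\sum_{j=1}^m(Z_j^\star-E^\star Z_j^\star),
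\end{equation}
where the $Z_j^\star$ are conditionally independent with law $\hat G_n$.

\subsection{Preliminary results}
We enlarge the probability space whenever necessary.

\begin{lemma}[Berbee \cite{berb}; see also \cite{vien}]\label{lem1}
Let $\xi_1,\dots,\xi_r$ take values in Polish spaces. There are independent $\xi_1',\dots,\xi_r'$ such that $\xi_1'=\xi_1$, each $\xi_j'$ has the law of $\xi_j$, and $P(\xi_j'\ne\xi_j)\le\beta((\xi_1,\dots,\xi_{j-1}),\xi_j)$ for $j\ge2$.
\end{lemma}

For a symmetric kernel $g\in L^1(F\otimes F)$ let
\[
\Pi g(x,y)=g(x,y)-\int g(x,z)\,dF(z)-\int g(z,y)\,dF(z)+\iint g\,dF\,dF,
\]
so that $h_2=\Pi h$. A nonincreasing function $Q:(0,1)\to[0,\infty)$ is called a \emph{quantile bound} for a random variable $\xi$ if $P(|\xi|>Q(s))\le s$ for all $s$. If $Q$ and $Q'$ are quantile bounds for $\xi$ and $\xi'$, the Hardy--Littlewood rearrangement inequality gives
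\begin{equation}\label{HL}
E|\xi\xi'|\le\int_0^1Q(s)Q'(s)\,ds,\qquad E|\xi|I(A)\le\int_0^{P(A)}Q(s)\,ds
\end{equation}
for every event $A$. The next lemma is a quantile version of an estimate of Yoshihara \cite{yosh}, and it uses his counting argument.

\begin{lemma}\label{lem2}
Let $Q$ be a quantile bound for $g(X,Y)$ for all $\mathcal P$-pairs. Then, for all $\mathcal P$-pairs, events $A$, indices $a<b$ and finite sets $D\subset\N$,
\begin{align}
E|\Pi g(X,Y)|^rI(A)&\le4^r\int_0^{P(A)}Q^r(s)\,ds\qquad(r=1,2),\label{y1}\\
|E\,\Pi g(X_a,X_b)|&\le8\int_0^{\beta(b-a)}Q(s)\,ds,\label{y2}\\
E\Big(\sum_{a,b\in D,\,a<b}\Pi g(X_a,X_b)\Big)^2&\le C|D|^2\sum_{k=0}^{|D|}(k+1)\int_0^{\beta(k)}Q^2(s)\,ds,\label{y3}
\end{align}
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $(X',Y')$ have law $F\otimes F$ and be independent of $(X,Y,I(A))$. Then $\Pi g(X,Y)$ is the conditional expectation of $g(X,Y)-g(X,Y')-g(X',Y)+g(X',Y')$ given $(X,Y,I(A))$. So \eqref{y1} follows from the inequalities of Jensen and Minkowski and from \eqref{HL}.

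For \eqref{y2}, take a copy $X'$ of $X_a$ that is independent of $X_b$ and satisfies $P(X'\ne X_a)\le\beta(b-a)$. We have $E\,\Pi g(X',X_b)=0$. Now apply \eqref{y1} twice with $A=\{X'\ne X_a\}$.

For \eqref{y3}, expand the square and consider a term $E[\Pi g(X_a,X_b)\Pi g(X_{a'},X_{b'})]$. Let $i_1\le i_2\le i_3\le i_4$ be the ranks of its four indices within $D$, and let $k=\max\{i_2-i_1,i_4-i_3\}$. If $k\ge1$, the smallest or the largest index is at distance at least $k$ from the other three. By Lemma \ref{lem1} we can replace its observation by a copy that is independent of the other three observations and differs from the original with probability at most $\beta(k)$. After the replacement the expectation is zero. By the Cauchy--Schwarz inequality and \eqref{y1}, the original term is therefore at most $32\int_0^{\beta(k)}Q^2$ in modulus. For $k=0$ this bound follows directly from \eqref{y1}. At most $6(2k+1)|D|^2$ terms belong to a given $k$.
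\end{proof}

The following lemma is obtained by applying the variance inequality of Viennet \cite{vien} in each argument of the kernel. We include the proof of her inequality because we need the tail of the weight function.

\begin{lemma}\label{lem3}
Let $\sum\beta(k)<\infty$. There is a measurable $v:S\to[1,\infty)$ with
\begin{equation}\label{vtail}
F(v>2k)\le\frac1k\sum_{j\ge k}\beta(j)\qquad(k\in\N)
\end{equation}
and with the following property. Let $D,D'\subset\N$ be finite, and let $(Y_a)_{a\in D}$ and $(Y_b')_{b\in D'}$ be independent vectors with the laws of $(X_a)_{a\in D}$ and $(X_b)_{b\in D'}$. Then, for every bounded symmetric kernel $g$,
\[
E\Big(\sum_{a\in D}\sum_{b\in D'}\Pi g(Y_a,Y_b')\Big)^2\le16|D||D'|\iint v(x)v(y)g^2(x,y)\,dF(x)\,dF(y).
\]
\end{lemma}

\begin{proof}
Let $\mu_k$ be the law of $(X_1,X_{1+k})$, and let $\mu_k^+-\mu_k^-$ be the Jordan decomposition of $\mu_k-F\otimes F$. Then $\mu_k^+\le\mu_k$ and $\mu_k^-\le F\otimes F$, and both measures have mass at most $\beta(k)$. The average of their four marginals thus has an $F$-density $v_k$ with $0\le v_k\le1$ and $\int v_k\,dF\le\beta(k)$. Put $v=1+\sum_{k\ge1}v_k$, redefined as $1$ on the null set where the sum diverges. Since $v\le k+\sum_{j\ge k}v_j$, Markov's inequality gives \eqref{vtail}.

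For bounded $\phi$, the inequality $2|\phi(x)\phi(y)|\le\phi^2(x)+\phi^2(y)$ yields
\[
|\Cov(\phi(X_1),\phi(X_{1+k}))|\le2\int\phi^2v_k\,dF.
\]
Hence
\begin{equation}\label{vien}
\Var\sum_{a\in D}\phi(X_a)\le4|D|\int\phi^2v\,dF.
\end{equation}
The double sum in the lemma equals $\sum_{a\in D}(\phi(Y_a)-\int\phi\,dF)$ with
\[
\phi(x)=\sum_{b\in D'}\Big(g(x,Y_b')-\int g(x,y)\,dF(y)\Big).
\]
Apply \eqref{vien} conditionally on $(Y_b')$, and then once more to bound $E\phi^2(x)$ for fixed $x$.
\end{proof}

Next we give a quantitative form of the subsampling argument of Politis and Romano \cite{pol3}. We call a block \emph{plain} if it does not wrap around from $n$ to $1$. The proportion of blocks that are not plain is at most $l/n$.

\begin{lemma}\label{lem4}
Let $\sum\beta(k)<\infty$ and let $l$ be a block length. Let $\xi_i$ be the value at $(X_a)_{a\in B(i)}$ of a symmetric measurable real function, which may depend on $n$. For measurable $\phi:\R\to[0,1]$ put $\pi=E\phi(\xi_1)$ and $\hat\pi=N^{-1}\sum_{i:\,B(i)\text{ plain}}\phi(\xi_i)$. Then
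\[
\Big(1-\frac ln\Big)\pi\le E\hat\pi\le\pi,\qquad\Var\hat\pi\le\frac{10l}n\,\pi+\frac4n\sum_{k\ge l}\beta(k).
\]
In particular, if $\xi_1$ converges in distribution, the empirical distribution of $\xi_1,\dots,\xi_N$ converges weakly in probability to the same limit.
\end{lemma}

\begin{proof}
The bounds for the mean follow from stationarity. Consider two plain blocks whose first indices differ by $d\ge0$. If $d<3l$, we bound the covariance by $\pi$. This concerns at most $10N^2l/n$ ordered pairs. If $d\ge3l$, the covariance is at most
\[
\beta(d-l+1)\le\frac1l\sum_{k=d-2l}^{d-l-1}\beta(k).
\]
When one block is fixed, each $k\ge l$ occurs here for at most $2\nu$ other blocks. Now use \eqref{nu}. The last statement follows by taking $\phi$ continuous.
\end{proof}

The last lemma turns a lower bound for the tail of $T_l$ into inconsistency of the bootstrap. It is related to \cite[Theorem 2]{tpn}, but it does not assume a Lindeberg condition.

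\begin{lemma}\label{lem5}
Let $\sum\beta(k)<\infty$, let $T_n\Rightarrow N(0,\sigma^2)$ with $\sigma^2>0$, and let $l$ be a block length. Suppose that along a subsequence there are $K_n\to\infty$ with
\begin{equation}\label{fail}
\pi_n:=P(|T_l|\ge K_n)\ge c\max\Big\{\frac1{K_n^2},\ \frac ln,\ \frac1l\sum_{k\ge l}\beta(k)\Big\}.
\end{equation}
Then \eqref{D} and \eqref{V} both fail, for both schemes.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem4} with $\xi_i=Z_i$, noting that $Z_1=T_l$. It shows that $\hat G_n\Rightarrow N(0,\sigma^2)$ in probability. With $\phi(x)=I(|x|\ge K_n)$ and \eqref{fail}, it also gives $E\hat\pi_n\ge\pi_n/2$ and $E\hat\pi_n^2\le C\pi_n^2$ for large $n$ in the subsequence. By the Paley--Zygmund inequality, $P(\hat\pi_n\ge\pi_n/4)$ is bounded away from zero for these $n$.

Assume that \eqref{D} or \eqref{V} holds. Pass to a further subsequence along which this convergence and that of $\hat G_n$ hold almost surely. With positive probability, $\hat\pi_n\ge\pi_n/4$ infinitely often along it. Fix a realization with all these properties.

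Let $\Delta=Z_1^\star-Z_2^\star$ and
\[
\psi(x)=\int_0^1(1-\cos tx)\,dt=1-\frac{\sin x}x,\qquad\text{so that}\qquad\frac{x^2\wedge1}7\le\psi(x)\le\frac{x^2}6.
\]
We claim that
\begin{equation}\label{psi}
\limsup\,mE^\star\psi(\Delta/\sqrt m)\le\sigma^2/3.
\end{equation}
Under \eqref{V} this follows from $E^\star\Delta^2=2\Var^\star T_n^\star$. Under \eqref{D}, the representation \eqref{conv} gives
\[
\big(E^\star\cos(t\Delta/\sqrt m)\big)^m=\big|E^\star e^{itT_n^\star}\big|^2\to e^{-\sigma^2t^2}
\]
uniformly in $t\in[0,1]$. The expectation on the left is nonnegative, and $1-x\le-\log x$. Hence $mE^\star(1-\cos(t\Delta/\sqrt m))\le\sigma^2t^2+o(1)$ uniformly in $t\in[0,1]$. Integration gives \eqref{psi}.

On the other hand, the conditional law of $\Delta$ tends to $N(0,2\sigma^2)$, and $m\psi(x/\sqrt m)\to x^2/6$ locally uniformly. Therefore
\[
\lim_{R\to\infty}\lim_n\,mE^\star\big[\psi(\Delta/\sqrt m)I(|\Delta|\le R)\big]=\sigma^2/3.
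\]
Together with \eqref{psi}, this forces $mE^\star[\psi(\Delta/\sqrt m)I(|\Delta|\ge K_n/2)]\to0$. But this quantity is at least
\[
\tfrac17\min\{K_n^2/4,\,m\}\ \hat\pi_n\ \hat G_n\big([-K_n/2,K_n/2]\big).
\]
The last factor tends to one. By \eqref{fail}, the product is bounded away from zero for the large $n$ with $\hat\pi_n\ge\pi_n/4$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{theo1}}\label{sec1}
After rescaling $h$ we may take $M=1$, so that $s^{-1/p}$ is a quantile bound for $h(X,Y)$ for every $\mathcal P$-pair. For arrays $z=(z_{ab})_{1\le a<b\le n}$ define the seminorm
\[
\|z\|^2=\frac1{Nl^3}\sum_{i=1}^Nz(B(i))^2,\qquad z(B)=\sum_{a,b\in B,\,a<b}z_{ab}.
\]
The main part of the proof is to show that
\begin{equation}\label{key}
\big\|(h_2(X_a,X_b))_{a<b}\big\|\to0\quad\text{in probability, whenever }l\le n\text{ and }l/\lambda_n\to\infty.
\end{equation}
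Here $l=n$ is allowed.

If $\gamma>1$, then \eqref{y3} gives
\begin{equation}\label{easy}
E\big\|(h_2(X_a,X_b))_{a<b}\big\|^2\le\frac Cl\sum_{k=0}^l(k+1)^{1-\gamma}\to0.
\end{equation}

Now let $\gamma\le1$. We combine a coupling of long intervals with truncation and projection of the kernel, as Giraudo \cite[Proposition 2.1]{gir1} does for a single $U$-statistic. To reach the exact threshold we truncate differently within and between the intervals. The second truncation involves the weight $v$ of Lemma \ref{lem3}.

Let $\mathcal E$ be the set of pairs $a<b$ that lie in a common block. Then $|\mathcal E|\le nl$. Moreover $\max_i|z(B(i))|\le\sum_{\mathcal E}|z_{ab}|$ and $\sum_i|z(B(i))|\le\nu\sum_{\mathcal E}|z_{ab}|$. With \eqref{nu} we obtain the first of the two bounds
\begin{equation}\label{two}
\|z\|\le\frac{\sqrt2}{\sqrt n\,l}\sum_{(a,b)\in\mathcal E}|z_{ab}|,\qquad E\|z\|^2\le\frac1{l^3}\max_iE\,z(B(i))^2.
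\end{equation}
The second is immediate from the definition.

\medskip\noindent\emph{Step 1: Coupling.}
Fix $K\ge2$ and let $q=\lceil Kn^{1/(\rho+1)}\rceil$. The constants $C$ in Steps 1--3 do not depend on $K$. Cut $\{1,\dots,n\}$ into consecutive intervals of length $q$, the last one possibly shorter, and color them cyclically with three colors. Let $J_1,J_2,J_3$ be the sets of indices of each color. For every pair $a<b$,
\[
1=\sum_{1\le i<i'\le3}I(a,b\in J_i\cup J_{i'})-\sum_{i=1}^3I(a,b\in J_i).
\]
So it suffices to treat the six arrays $(h_2(X_a,X_b)I(a,b\in J))$, where $J$ consists of one or two colors.

Such a set $J$ is a union of intervals $I_1,I_2,\dots$ of length at most $2q$, separated by at most $n/q$ gaps of length at least $q$. By Lemma \ref{lem1} there are independent vectors $(Y_a)_{a\in I_j}$, $j=1,2,\dots$, with the laws of $(X_a)_{a\in I_j}$, such that
\begin{equation}\label{couple}
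P(Y_a\ne X_a\text{ for some }a\in J)\le\frac nq\,\beta(q)\le CK^{-\rho-1}.
\end{equation}
We split the array $(h_2(Y_a,Y_b))_{a,b\in J}$ according to whether $a$ and $b$ lie in the same interval. All arrays below are zero outside the pairs for which they are defined.

\medskip\noindent\emph{Step 2: Pairs in the same interval.}
Let $\eta_n=q^{(3-\gamma)/2}/l$. For fixed $K$ we have $\eta_n\to0$, because $l/n^{\kappa_1}\to\infty$. Put
\[
u=q^{-\rho},\qquad h'=hI(|h|\le u^{-1/p}),\qquad h''=h-h'.
\]
For $a<b$ in the same interval let $z_{ab}'=\Pi h'(Y_a,Y_b)$ and $z_{ab}''=\Pi h''(Y_a,Y_b)$.

There are at most $nq$ such pairs. The kernel $h''$ has the quantile bound $s^{-1/p}I(s<u)$, so \eqref{y1} gives $E|z_{ab}''|\le Cu^{1-1/p}=Cq^{-(\rho+\gamma)/2}$. By \eqref{two} and $n\le q^{\rho+1}$,
\begin{equation}\label{w1}
E\|z''\|\le\frac{C\sqrt n}l\,q^{1-(\rho+\gamma)/2}\le C\eta_n.
\end{equation}

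The kernel $h'$ has the quantile bound $Q(s)=(s\vee u)^{-1/p}$. If $k\le2q$ and $\beta(k)>s$, then $k+1\le C(s\vee u)^{-1/\rho}$. Since $2/p+2/\rho-1=(2-\gamma)/\rho>0$, it follows that
\[
\sum_{k=0}^{2q}(k+1)\int_0^{\beta(k)}Q^2(s)\,ds\le C\int_0^1(s\vee u)^{-2/p-2/\rho}\,ds\le Cq^{2-\gamma}.
\]
For a block $B$, the variable $z'(B)$ is the sum of the independent variables $z'(B\cap I_j)$. Hence \eqref{y3} yields
\[
\Var z'(B)\le Cq^{2-\gamma}\sum_j|B\cap I_j|^2\le Clq^{3-\gamma}.
\]
By \eqref{y2} and $2\rho+\gamma>1$,
\[
|Ez'(B)|\le Cl\sum_{k=1}^{2q}k^{-(\rho+\gamma)/2}\le Cl\sum_{k=1}^{2q}k^{-(1+\gamma)/4}\le Clq^{(3-\gamma)/4}.
\]
With \eqref{two} we get
\begin{equation}\label{w2}
E\|z'\|^2\le C(\eta_n^2+\eta_n).
\end{equation}

\medskip\noindent\emph{Step 3: Pairs in different intervals.}
Let $V(x,y)=v(x)v(y)$. By \eqref{vtail}, $F(v>t)\le Ct^{-\rho}$ for all $t>0$. So for $t\ge2$,
\[
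(F\otimes F)(V>t)\le Ct^{-\rho}\int(v\wedge t)^\rho\,dF\le Ct^{-\rho}\log t.
\]
Under $F\otimes F$, the function $V$ therefore has the quantile bound
\[
W(s)=C_1\Big(\frac{\log(e/s)}s\Big)^{1/\rho}
\]
if $C_1$ is large enough. We now redefine
\[
u=K^{-1}n^{-p/(2p-2)},\qquad h'=hI\big(|h|\le u^{-1/p},\ V\le W(u)\big),\qquad h''=h-h'.
\]
For $a<b$ in different intervals let $y_{ab}'=\Pi h'(Y_a,Y_b)$ and $y_{ab}''=\Pi h''(Y_a,Y_b)$. All these pairs $(Y_a,Y_b)$ have law $F\otimes F$.

Since $(F\otimes F)(h''\ne0)\le2u$, inequality \eqref{HL} gives $E|y_{ab}''|\le4\iint|h''|\,dF\,dF\le Cu^{1-1/p}$. By \eqref{two} and $|\mathcal E|\le nl$,
\begin{equation}\label{b1}
E\|y''\|\le C\sqrt n\,u^{1-1/p}=CK^{-(1-1/p)}.
\end{equation}

For a block $B$ we have $y'(B)=\sum_{j<j'}H_{jj'}$ with
\[
H_{jj'}=\sum_{a\in B\cap I_j}\ \sum_{b\in B\cap I_{j'}}\Pi h'(Y_a,Y_b).
\]
The $H_{jj'}$ are orthogonal. Indeed, in a product of two different ones some interval occurs only once, and integrating over its vector first gives zero. Lemma \ref{lem3}, \eqref{two} and \eqref{HL} now yield
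\begin{equation}\label{b2}
E\|y'\|^2\le\frac8l\iint V\,(h')^2\,dF\,dF\le\frac8l\int_0^1W(s\vee u)\,(s\vee u)^{-2/p}\,ds.
\end{equation}
Note that $1/\rho+2/p-1=(1-\gamma)/\rho$. If $\gamma<1$, the last integral is at most
\[
C\big(\log(e/u)\big)^{1/\rho}u^{-(1-\gamma)/\rho},
\]
which is $O(n^{\kappa_2}(\log n)^{1/\rho})$ for fixed $K$. If $\gamma=1$, the integral is $O(\log^2n)$. In both cases it is $O(\lambda_n)$, so $E\|y'\|^2\to0$.

Combining \eqref{couple}--\eqref{b2} for the six sets $J$, we find for every $\varepsilon>0$ that
\[
\limsup_{n\to\infty}P\Big(\big\|(h_2(X_a,X_b))_{a<b}\big\|>\varepsilon\Big)\le CK^{-\rho-1}+C\varepsilon^{-1}K^{-(1-1/p)}.
\]
Letting $K\to\infty$ proves \eqref{key}.

\medskip\noindent\emph{Step 4: Conclusion.}
Since $\lambda_n=o(n)$, we can apply \eqref{key} to the single block $\{1,\dots,n\}$. This gives $T_n-S_n\to0$ in probability, and so $T_n\Rightarrow N(0,\sigma^2)$. If $\gamma>1$, then $T_n-S_n\to0$ in $L^2$ by \eqref{easy}, and so $\Var T_n\to\sigma^2$.

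For the bootstrap we go through the subsampling distribution, as in \cite{tpn}. We use the Mallows distance $d_2$, the smallest $L^2$ distance between random variables with two given laws. Convergence in $d_2$ is equivalent to weak convergence together with convergence of the second moments \cite[Lemma 8.3]{bick}.

Let $L_i=2l^{-1/2}\sum_{a\in B(i)}h_1(X_a)$. By (L) and Lemma \ref{lem4}, the empirical distribution $\hat H_n$ of $L_1,\dots,L_N$ converges weakly in probability to $N(0,\sigma^2)$. A block that is not plain is a union of two intervals, and so it satisfies $EL_i^2\le2\sup_kES_k^2$. For $R>0$ we thus have
\[
E\,\frac1N\sum_{i=1}^N(L_i^2-R)_+\le\sup_kE(S_k^2-R)_++\frac{2l}n\sup_kES_k^2.
\]
By (L) the sequence $(S_k^2)$ is uniformly integrable, so the right side is small for large $R$ and $n$. Hence the second moment of $\hat H_n$ tends to $\sigma^2$ in probability, and $d_2(\hat H_n,N(0,\sigma^2))\to0$ in probability.

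By the Hoeffding decomposition and \eqref{key},
\[
d_2^2(\hat G_n,\hat H_n)\le\frac1N\sum_{i=1}^N(Z_i-L_i)^2\le16\,\big\|(h_2(X_a,X_b))_{a<b}\big\|^2\to0
\]
in probability. Given the data, let $(Z_j^\star,\zeta_j)$, $j=1,\dots,m$, be independent optimal couplings of $\hat G_n$ and $N(0,\sigma^2)$. By \eqref{conv},
\[
E^\star\Big(T_n^\star-\frac1{\sqrt m}\sum_{j=1}^m\zeta_j\Big)^2=\Var^\star(Z_1^\star-\zeta_1)\le d_2^2\big(\hat G_n,N(0,\sigma^2)\big)\to0
\]
in probability. The conditional law of $T_n^\star$ therefore converges to $N(0,\sigma^2)$ in $d_2$, in probability. This gives \eqref{V}. As the limit distribution function is continuous, it also gives \eqref{D}.\qed

\subsection{Proof of Theorem \ref{theo2}}\label{sec2}
Processes with rare long runs are a classical source of counterexamples for mixing sequences; see Davydov \cite{davy} and Doukhan, Massart and Rio \cite{dmr}. We superimpose independent runs on all scales. The term $n^{\kappa_1}$ in $\lambda_n$ will come from a single run inside a block. The term $n^{\kappa_2}(\log n)^{1/\rho}$ will come from two runs in the same block.

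\medskip\noindent\emph{Step 1: The process.}
Let $1=w_0\le w_1\le\cdots$ be integers and let $r_j=2^{-j}/w_j$. For the present theorem we take
\begin{equation}\label{wj}
w_j=\lceil2^{j/\rho}\rceil.
\end{equation}
Other choices will be needed later, so in Steps 1--3 we indicate where \eqref{wj} is used.

Let $\omega_{s,j}$, $s\in\Z$, $j\ge0$, be independent. With probability $r_j$ the variable $\omega_{s,j}$ is uniform on $[-1,1]$, and otherwise it is zero. We define $X_t=(X_{t,j})_{j\ge0}\in S=[-2,2]^{\N_0}$ as follows. If $\omega_{s,j}=0$ for all $s\in(t-w_j,t]$, put $X_{t,j}=0$. Otherwise take the largest $s$ in this interval with $\omega_{s,j}\ne0$ and put
\[
X_{t,j}=\begin{cases}\omega_{s,j}&\text{if }t-s<w_j/2,\\2\omega_{s,j}&\text{if }t-s\ge w_j/2.\end{cases}
\]
Thus a nonzero $\omega_{s,j}$ starts a run of length $w_j$ in coordinate $j$, unless a later run interrupts it, and the value doubles in the second half of the run.

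The sequence $(X_t)$ is stationary, its coordinate processes are independent, and $P(X_{t,j}\ne0)\le2^{-j}$. In particular, $X_t$ almost surely has finitely many nonzero coordinates. The $X_{t,0}$ are independent and uniform on $[-1,1]$.

Replace all $\omega_{s,j}$ with $s\le0$ by independent copies. This turns $(X_t)_{t\ge k}$ into a sequence with the same law that is independent of $(X_t)_{t\le0}$. The sequence changes only if an original or a new $\omega_{s,j}$ with $k-w_j<s\le0$ is nonzero. Hence
\begin{equation}\label{mix}
\beta(k)\le2\sum_{j:\,w_j>k}2^{-j}.
\end{equation}
Under \eqref{wj} this is at most $4k^{-\rho}$.

\medskip\noindent\emph{Step 2: The kernels.}
Let $\varphi_d=(2^d/d)^{1/p}$. For $d\ge3$ we have $(3/2)^{1/p}\le\varphi_{d+1}/\varphi_d\le2$. For $x,y\in S$ with finitely many nonzero coordinates put
\begin{align*}
f(x,y)&=\sum_{j\ge1}2^{j/p}\sgn(x_j)\,I(x_j=2y_j\text{ or }y_j=2x_j),\\
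g(x,y)&=\sum_{1\le j<j'}\varphi_{j+j'}\sgn(x_j)\sgn(y_{j'}),
\end{align*}
where $\sgn0=0$. Put $f=g=0$ for all other arguments. The two symmetric kernels of the theorem are
\[
\tilde h(x,y)=x_0+y_0+f(x,y),\qquad h(x,y)=\tilde h(x,y)+g(x,y)+g(y,x).
\]

We verify (M). Let $(X,Y)$ be a $\mathcal P$-pair. With probability at least $1-2^{-j}$, all coordinates of $X$ beyond $j$ vanish, and then $|f(X,Y)|\le C2^{j/p}$. This is the required tail bound for $f$.

Suppose next that the sum $g(x,y)$ has a nonzero term. Let $i'$ be the largest index with $y_{i'}\ne0$, and let $i$ be the largest index below $i'$ with $x_i\ne0$. All nonzero terms have $j\le i$ and $j'\le i'$, so $|g(x,y)|\le C_2\varphi_{i+i'}$ by the geometric growth of $\varphi_d$. Since different coordinates are independent,
\[
P\big(|g(X,Y)|>C_2\varphi_d\big)\le\sum_{i<i',\ i+i'>d}2^{-i-i'}\le Cd\,2^{-d}=C\varphi_d^{-p}.
\]
This proves (M) for both kernels.

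The law of $X_{1,j}$ has no atom other than zero, so $f=0$ almost everywhere with respect to $F\otimes F$. The function $g$ is integrable and odd in each argument, and $F$ is symmetric. Hence both kernels have $\theta=0$ and $h_1(x)=x_0$, and (L) holds with $\sigma^2=4/3$.

Under \eqref{wj} we can also bound the $p$th moments of $\tilde h$. Almost surely, the $j$th term of $f(X_0,X_k)$ is nonzero only if the times $0$ and $k$ lie in the two halves of the same run. This requires $w_j>k$ and leaves at most $k$ starting points for the run. So the probability is at most $kr_j$, and
\[
\big(E|f(X_0,X_k)|^p\big)^{1/p}\le\sum_{j:\,w_j>k}(k/w_j)^{1/p}\le C\qquad\text{for all }k\ge1.
\]

\medskip\noindent\emph{Step 3: Lower bounds for the tail of $T_l$.}
Let $\Sigma$ be the sum of $h(X_a,X_b)$, or of $\tilde h(X_a,X_b)$, over $1\le a<b\le l$. Then $|T_l|\ge2l^{-3/2}|\Sigma|$.

Condition on all $|\omega_{s,j}|$. The signs $\epsilon_{s,j}$ of the nonzero $\omega_{s,j}$ are then independent and uniform on $\{-1,1\}$. Almost surely, the $j$th term of $f(X_a,X_b)$ is nonzero exactly when $X_{a,j}$ and $X_{b,j}$ come from different halves of the same run, and this does not depend on the signs. So $\Sigma$ is a multilinear polynomial of degree at most two in finitely many signs.

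We claim that, with conditional probability at least $1/4$, $|\Sigma|$ is at least the modulus of any prescribed nonconstant coefficient. Take a sign $\epsilon$ in the corresponding monomial and write $\Sigma=\epsilon R+R'$, where $R$ and $R'$ do not involve $\epsilon$. The function $R$ is affine in the other signs. By symmetry, $|R|$ is at least the modulus of the prescribed coefficient with probability at least $1/2$. Given the other signs, $|\Sigma|\ge|R|$ with probability at least $1/2$. This proves the claim.

Let $l\ge4$, and call $j\ge1$ \emph{suitable} if $w_j\le l/2$ and $lr_j\le1$. Let $A_j$ be the event that exactly one $s\in(1-w_j,l]$ has $\omega_{s,j}\ne0$ and that this $s=s_j$ lies in $[1,l-w_j+1]$. As $1-r\ge4^{-r}$ for $0\le r\le1/2$, every suitable $j$ satisfies
\[
P(A_j)\ge\tfrac l2\,r_j(1-r_j)^{2l}\ge lr_j/32.
\]
On $A_j$, coordinate $j$ of $X_1,\dots,X_l$ consists of one complete run and zeros. The coefficient of $\epsilon_{s_j,j}$ in $\Sigma$ is then $2^{j/p}\lfloor w_j^2/4\rfloor$. Thus, for both kernels,
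\begin{equation}\label{one}
P\big(|T_l|\ge l^{-3/2}\,2^{j/p}\lfloor w_j^2/4\rfloor\big)\ge lr_j/128.
\end{equation}

For suitable $j<j'$ let $A_{j,j'}=A_j\cap A_{j'}\cap\{s_j\ne s_{j'}\}$. Given $A_j\cap A_{j'}$, the two starting points are independent and uniform on sets of at least two points. Hence
\begin{equation}\label{pair}
P(A_{j,j'})\ge2^{-11}l^2r_jr_{j'}.
\end{equation}
On $A_{j,j'}$ and for the kernel $h$, the coefficient of $\epsilon_{s_j,j}\,\epsilon_{s_{j'},j'}$ is $\varphi_{j+j'}$ times the number of pairs $(a,b)$, $a\ne b$, with $a$ in the first run and $b$ in the second. This number is at least $w_jw_{j'}/2$. The events $A_{j,j'}$ are determined by the $|\omega_{s,j}|$. So for any finite set $\mathcal J$ of pairs of suitable indices $j<j'$,
\begin{equation}\label{many}
P\Big(|T_l|\ge l^{-3/2}\min_{(j,j')\in\mathcal J}\varphi_{j+j'}w_jw_{j'}\Big)\ge\frac14\,P\Big(\bigcup_{(j,j')\in\mathcal J}A_{j,j'}\Big).
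\end{equation}

Under \eqref{wj}, Theorem \ref{theo1} shows that $T_n\Rightarrow N(0,4/3)$ for both kernels, and that \eqref{D} and \eqref{V} hold if $l/\lambda_n\to\infty$. It remains to verify \eqref{fail} for the other block lengths.

\medskip\noindent\emph{Step 4: One run.}
Suppose that $l=O(n^{\kappa_1})$ along a subsequence. Let $k=\min\{l,n^{1/(\rho+1)}\}$, and let $j$ be the largest index with $w_j\le k/2$. Then $w_j\asymp k$, $2^j\asymp k^\rho$ and
\[
lr_j\asymp lk^{-\rho-1}=\max\{l^{-\rho},\,l/n\}\to0.
\]
So $j$ is suitable for large $n$. Let $K_n=l^{-3/2}2^{j/p}\lfloor w_j^2/4\rfloor\asymp l^{-3/2}k^{2+\rho/p}$. Since $\gamma\le1$,
\[
K_n^2\,lr_j\asymp k^{3-\gamma}/l^2=\min\{l^{1-\gamma},\,n^{2\kappa_1}/l^2\}\ge c.
\]
In particular $K_n\to\infty$. As $l^{-1}\sum_{i\ge l}\beta(i)\le Cl^{-\rho}$, the bound \eqref{one} implies \eqref{fail}. By Lemma \ref{lem5}, \eqref{D} and \eqref{V} fail for $h$ and for $\tilde h$. This proves the second statement of the theorem.

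\medskip\noindent\emph{Step 5: Two runs.}
Suppose that $\liminf l/\lambda_n<\infty$ and that Step 4 does not apply. Then along a subsequence
\[
n^{1/(\rho+1)}\le n^{\kappa_1}\le l\le Cn^{\kappa_2}(\log n)^{1/\rho}.
\]
Since $\kappa_2<1$, there is $\eta\in(0,1/4)$ such that, for large $n$,
\begin{equation}\label{eta}
l\le(nl)^{1/2-2\eta},\qquad n\ge(nl)^{1/2+2\eta}.
\end{equation}
Put $\Lambda_d=2^{d/\rho}$, and let $d=d(n)\ge3$ be the smallest integer with $2^d\Lambda_d/d\ge nl$. Then
\begin{equation}\label{d}
2^d\Lambda_d\asymp nld,\qquad d\asymp\log n.
\end{equation}
We will use the following four facts. The first two hold uniformly over all $j$ with $|j/d-1/2|\le\eta$.
\begin{enumerate}
\item[(a)] $w_jw_{d-j}\asymp\Lambda_d$ and $1/r_j=(nl)^{j/d+o(1)}$,
\item[(b)] $w_j=o(l)$,
\item[(c)] $l\le Cn^\kappa\Lambda_d$,
\item[(d)] $l^{-1}\sum_{k\ge l}\beta(k)\le Cl/n$.
\end{enumerate}
Fact (a) follows from \eqref{wj} and \eqref{d}, because $1/r_j\asymp(2^d\Lambda_d)^{j/d}$. By (a) and \eqref{eta} we have $nr_j\to\infty$. So $w_j\asymp r_j^{-1/(\rho+1)}=o(n^{1/(\rho+1)})$, which gives (b). For (c), note that $\Lambda_d^{\rho+1}=2^d\Lambda_d\asymp nl\log n$ and $\kappa(\rho+1)+1=\rho\kappa_2$. Therefore
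\[
\Big(\frac{n^\kappa\Lambda_d}l\Big)^{\rho+1}\asymp\Big(\frac{n^{\kappa_2}(\log n)^{1/\rho}}l\Big)^\rho\ge c.
\]
Fact (d) holds because $l^{-\rho}\le l/n$.

The rest of the argument uses only \eqref{eta}, \eqref{d} and (a)--(d). Let
\[
\mathcal J=\{(j,d-j):\ (1/2-\eta)d\le j<d/2\}.
\]
By (a), (b) and \eqref{eta}, all indices occurring in $\mathcal J$ are suitable for large $n$. The events $A_{j,d-j}$ involve disjoint sets of coordinates, so they are independent. There are at least $cd$ of them. By \eqref{pair}, (a) and \eqref{d}, each has probability at least $cl^22^{-d}/\Lambda_d\ge cl/(nd)$. Their union thus has probability at least $cl/n$.

By \eqref{d}, $\varphi_d^p\asymp nl/\Lambda_d$. Since $\kappa(1-1/p)=1/p-1/2$, facts (a) and (c) give
\[
\varphi_dw_jw_{d-j}\asymp(nl)^{1/p}\Lambda_d^{1-1/p}\ge c\,(nl)^{1/p}(ln^{-\kappa})^{1-1/p}=c\sqrt n\,l.
\]
Now \eqref{many} yields
\[
P\big(|T_l|\ge c\sqrt{n/l}\,\big)\ge cl/n.
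\]
Together with (d), this is \eqref{fail} with $K_n=c\sqrt{n/l}$. Lemma \ref{lem5} completes the proof.\qed

\subsection{Proof of Theorem \ref{theo3}}
Redefine $\lambda_n=n^\kappa$ in the independent case and $\lambda_n=n^\kappa\log^2n$ in the exponential case. Since $4/3<p<2$, we have $0<\kappa<1$.

For sufficiency we follow Section \ref{sec1}. In both cases $\beta(k)=O(k^{-\rho})$ for every $\rho>1$, and $\gamma<0$. As $\rho\to\infty$, the exponent $\kappa_1$ tends to $(2-p)/(2p)<\kappa$. Fix $\rho$ with $\kappa_1<\kappa$. Then Steps 1 and 2 apply without change.

In Step 3 we use a better quantile bound for $V$. In the independent case $V=1$ almost everywhere, and we take $W=1$. In the exponential case \eqref{vtail} gives
\[
(F\otimes F)(V>t)\le2F(v>\sqrt t)\le Ce^{-c\sqrt t},
\]
and we take $W(s)=C_1\log^2(e/s)$. The bounds \eqref{b1} and \eqref{b2} hold for any quantile bound $W$. Since $p<2$, the last integral in \eqref{b2} is at most $CW(u)u^{1-2/p}$, which is $O(\lambda_n)$ for fixed $K$. So \eqref{key} holds, and Step 4 gives the central limit theorem, \eqref{D} and \eqref{V}.

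For necessity we use the process and the kernel $h$ of Section \ref{sec2} with other run lengths. Conditions (M) and (L) and the bounds \eqref{pair} and \eqref{many} were proved without \eqref{wj}. We work along a subsequence with $l=O(\lambda_n)$, so \eqref{eta} holds for some $\eta$.

If $l=O(n^\kappa)$ along a subsequence, take $w_j=1$ and $\Lambda_d=1$. The $X_t$ are then independent, so the example belongs to both classes. With $d$ chosen as before, \eqref{d} and (a)--(d) are immediate.

In the exponential case it remains to consider $n^\kappa\le l\le Cn^\kappa\log^2n$ along a subsequence. Take $w_j=\max\{j,1\}$ and $\Lambda_d=d^2$. By \eqref{mix}, $\beta(k)\le2^{1-k}$. With $d$ chosen as before, \eqref{d} holds and $2^d=(nl)^{1+o(1)}$, which gives (a). Fact (b) follows from $w_j=O(\log n)$, fact (c) from $\Lambda_d\asymp\log^2n$, and fact (d) from $l\ge n^\kappa$.

In both situations, the last part of Step 5 in Section \ref{sec2} shows that \eqref{D} and \eqref{V} fail.\qed

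\begin{remark}\label{rem}
Let $p>1$ and $\rho>1$ with $\rho(3p-4)\le p$. Take the process of Section \ref{sec2} with \eqref{wj}, and replace $g$ by
\[
\sum_{j\ge1}4^{j/p}\sgn(x_j)\sgn(y_{j+1}).
\]
The $j$th term is nonzero with probability at most $4^{-j}$, so (M) and (L) hold as before. For $0<\varepsilon<1$ and large $n$, let $j$ be the smallest index with $nr_j\le\varepsilon$. Then $nr_j\asymp nr_{j+1}\asymp\varepsilon$ and
\[
4^{j/p}w_jw_{j+1}\asymp(n/\varepsilon)^{2(\rho+p)/(p(\rho+1))}\ge(n/\varepsilon)^{3/2}.
\]
The argument of Step 3, with $l=n$ and the single pair $(j,j+1)$, gives $P(|T_n|\ge c\varepsilon^{-3/2})\ge c\varepsilon^2$ for all large $n$, where $c$ does not depend on $\varepsilon$. So $T_n$ has no normal limit.

The same argument with $w_j=1$ covers independent data and $1<p\le4/3$. In particular, bounded first moments of the kernel do not suffice for the central limit theorem, although Theorem 1.3 in the arXiv version of \cite{gir1} is stated under that moment assumption. We do not use that theorem.
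\end{remark}

\end{document}
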